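\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Gradient Complexity of the Fused Lasso on an Arbitrary Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many gradients of the loss are needed to solve a regression problem with a fusion penalty on a weighted, signed graph. Chen, Kim, Lin, Carbonell and Xing proved a bound of $O(1/\epsilon)$. Accelerated proximal methods need $O(\epsilon^{-1/2})$, and recent methods for $\ell_1$ balls need $O(\epsilon^{-1/3})$. None of these bounds profits from the graph. We show that the complexity is governed by the multiway isoperimetric constants $h_k$ of the graph. Suppose the squared loss is $L$-smooth and the solution has norm at most $R$ and penalty at most $M$. Let $T$ be the least $k$ for which $L\min\{R^2/k^2,\ M^2/(k^3h_k^2)\}\le\epsilon$. We give a proximal-gradient method that uses $O(T\log^{2/3}K)$ gradients when the components of the graph have at most $K$ vertices, and $O(T)$ gradients on forests. On every graph, a constant multiple of $T$ gradients is necessary in the worst case, even with randomization. The method extends to all smooth convex losses, and for that class the factor $\log^{2/3}K$ is unavoidable for deterministic algorithms.
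\end{abstract}

\section{Introduction}

A fusion penalty encourages regression coefficients that are neighbors in a graph to agree. It was introduced for chains in \cite{fused}. Chen, Kim, Lin, Carbonell and Xing \cite{chen} used it on a signed graph of correlated outputs, in the multi-task model called graph-guided fused lasso (GFlasso). The graph is known before the optimization starts, whereas the design matrix is reached through gradients of the loss. It is therefore natural to ask how many gradients a given graph requires.

The main optimization theorem of \cite{chen} gives $O(1/\epsilon)$ iterations for accuracy $\epsilon$, by smoothing the penalty as in \cite{nesterov}. The number of gradients drops to $O(\epsilon^{-1/2})$ if the penalty is handled by exact proximal steps \cite{fista,xin} or by gradient sliding \cite{sliding}. This is optimal when only the Euclidean norm of the solution is bounded. In 2026, Ouyang \cite{ouyang} showed that $O(\epsilon^{-1/3})$ gradients suffice for a quadratic on an $\ell_1$ ball. Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{mbgm} and Loginov et al.\ \cite{loginov} obtained that rate, up to logarithms, for all smooth convex functions, matching the lower bound of \cite{gn}. These results see the solution only through its $\ell_2$ or $\ell_1$ norm, so they gain nothing from the fusion term.

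We make two contributions. First, we give a proximal-gradient method whose gradient count is expressed through isoperimetric constants of the graph (Theorem~\ref{thm:main}). It replaces the gradient-averaging sequence of \cite{chen} by the mean of a log-concave distribution, which starts as a prior built from the graph. Second, we show that this count is optimal for each individual graph up to a factor $O(\log^{2/3}K)$, where $K$ is the size of the largest component, and up to a constant for each forest (Theorem~\ref{thm:lower}). For general smooth losses, we exhibit graphs on which that power of the logarithm is necessary (Theorem~\ref{thm:log}). All our results count oracle calls. An iteration costs much more than one in \cite{chen}, and we claim no gain in running time.

Several ingredients come from earlier work. The alternation between descent steps and cuts that move a center follows \cite{mbgm,loginov}. Learning part of the Hessian exactly is an idea of \cite{ouyang}. Our count of cuts combines the center-of-gravity method (see \cite{bv,bayes}) with the PAC-Bayes margin argument \cite{pacbayes}. The prior is assembled from R\"acke's trees \cite{racke}, Haar bases (used on spanning trees in \cite{wavelets}) and Lewis's position \cite{lewis}.

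Section 2 fixes the problem and the oracle model, and Section 3 defines the isoperimetric constants. Section 4 contains the method and its complexity. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

\section{Preliminary: General Fused Lasso and the Oracle Model}

Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E$, weights $w_e>0$ and signs $\sigma_e\in\{\pm1\}$. Let $K$ be the size of its largest component. For $\lambda\ge0$, put
\begin{equation}\label{eq:pen}
\Omega(\beta)=\lambda\|\beta\|_1+\sum_{e=(u,v)\in E}w_e\,|\beta_u-\sigma_e\beta_v| .
\end{equation}
The general fused lasso is
\begin{equation}\label{eq:obj}
\min_{\beta\in\R^n}F(\beta)=f(\beta)+\theta\,\Omega(\beta),\qquad f(\beta)=\tfrac12\|y-X\beta\|^2,
\end{equation}
where $\theta>0$ is the overall level of regularization. Unmarked norms are Euclidean, and $c,C,C_0,C_1$ denote positive universal constants. Let $L,R,M>0$ be such that, for some minimizer $\beta^*$,
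\begin{equation}\label{eq:class}
\nabla f\text{ is $L$-Lipschitz},\qquad \|\beta^*\|\le R,\qquad \Omega(\beta^*)\le M .
\end{equation}
We write $F^*=F(\beta^*)$ and call $F(\beta)-F^*$ the error of $\beta$.

GFlasso with $J$ inputs is a special case. There $\beta$ is the vectorized coefficient matrix, the design is block diagonal with equal blocks, and $G$ consists of $J$ copies of the output graph. So $K$ is at most the number of outputs.

An algorithm knows $\Omega$, $\theta$, $L$ and $\epsilon$. An \emph{oracle call} at any point $\beta$ returns $f(\beta)$ and $\nabla f(\beta)$. For $\theta=1$, Theorem 2 of \cite{chen} bounds the number of calls needed for error $\epsilon$ by
\begin{equation}\label{eq:old}
\sqrt{\frac{4R^2}{\epsilon}\Big(L+\frac{(n+|E|)\,(\lambda^2+2\max_v\sum_{e\ni v}w_e^2)}{\epsilon}\Big)} .
\end{equation}

\section{Isoperimetric Constants of the Fusion Penalty}

For $1\le k\le n$, define
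\[
h_k=\min_{s_1,\dots,s_k}\ \max_{i\le k}\ \frac{\Omega(s_i)}{\|s_i\|},
\]
where the $s_i$ are nonzero vectors in $\{0,\pm1\}^n$ with disjoint supports. Set $h_k=\infty$ for $k>n$. Then $\lambda\le h_1\le h_2\le\cdots$. If $\lambda=0$ and all signs are positive, the $s_i$ can be taken to be indicators, and the ratio is the boundary weight of a set over the square root of its size. The multiway Cheeger constants of \cite{lot,signed} are similar, but have no square root.

The supports can always be taken connected. Indeed, over the components of a support, $\Omega$ is additive and the norm is subadditive.

The quantity that governs the complexity is
\begin{equation}\label{eq:T}
T(\epsilon)=\min\big\{k\ge1:\ \epsilon k^2\ge LR^2\ \text{ or }\ \epsilon k^3h_k^2\ge LM^2\big\}.
\end{equation}
It does not depend on $\theta$. We also set
\[
\alpha=1\ \text{ if $G$ is a forest},\qquad \alpha=\log(2K)\ \text{ otherwise}.
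\]

For example, take unit weights, positive signs, $\lambda=0$ and $2\le k\le n$. On a chain, $h_k\asymp\sqrt{k/n}$: one of any $k$ disjoint sets has at most $n/k$ vertices, and equal intervals attain this order. On a square two-way grid, $h_k\asymp1$: a set $S$ with $|S|\le n/2$ has at least $c\sqrt{|S|}$ boundary edges, and single vertices attain this order.

\section{Proximal-Gradient Method with a Graph Prior}

\subsection{Reformulating the Penalty as a Prior}

The key theorem turns $\Omega$ into a probability distribution. After $O(k)$ directions are removed, this distribution is narrow in every direction, yet it changes little when shifted by a vector of small penalty. We write $\KL$ for the relative entropy between laws.

\begin{theorem}\label{thm:prior}
Let $k\le n$ and $h_k>0$. There are an orthogonal projection $P$ with $\dim\ker P\le12k$ and a symmetric random vector $\xi$, with a log-concave density on the range of $P$, such that $\mathrm{Cov}(\xi)\preceq I$ and
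\[
\max\big\{\|P\beta\|,\ \KL(\xi+P\beta\,\|\,\xi)\big\}\le C_0\,\alpha\,\Omega(\beta)/h_k\qquad\text{for all }\beta\in\R^n .
\]
\end{theorem}

The graph enters the proof through two lemmas. A family of sets is \emph{laminar} if any two members are nested or disjoint. Flipping the sign of a coordinate is an isometry that flips the signs of the incident edges. It affects neither $h_k$ nor the truth of Theorem~\ref{thm:prior}.

\begin{lemma}\label{lem:laminar}
After some coordinates are flipped, there is a random laminar family $\mathcal L$ of vertex sets such that every $\beta$ has expansions $\beta=\sum_{S\in\mathcal L}c_S\one_S$ with
\[
\E\sum_{S\in\mathcal L}|c_S|\,\Omega(\one_S)\le C\alpha\,\Omega(\beta).
\]
\end{lemma}

\begin{lemma}\label{lem:haar}
Let $\mathcal L$ be laminar, $k\le n$ and $h_k>0$. There is an orthonormal system $\mathcal B$ of at least $n-4k$ vectors such that
\[
\sum_{b\in\mathcal B}|\ip{b}{\one_S}|\le C\,\Omega(\one_S)/h_k\qquad\text{for all }S\in\mathcal L .
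\]
\end{lemma}

All three statements are proved in the Appendix.

\subsection{The Method}

We first remove $\ker P$ from the unknown part of the loss. Let the columns of $U$ be a basis of $\ker P$, and let $\Pi$ be the orthogonal projection onto the range of $XU$. Then $F=f_1+q$, where
\begin{equation}\label{eq:split}
f_1(\beta)=\tfrac12\|(I-\Pi)(y-X\beta)\|^2,\qquad q(\beta)=\tfrac12\|\Pi(y-X\beta)\|^2+\theta\,\Omega(\beta).
\end{equation}
The function $f_1$ is convex and $L$-smooth, and $f_1(\beta)=f_1(P\beta)$. The quadratic part of $q$ equals $\frac12r^T(U^TX^TXU)^{+}r$, where $r=(X^TXU)^T\beta+U^T\nabla f(0)$. So calls at $0$ and at the columns of $U$ determine $q$. After that, one call to $f$ evaluates $f_1$ and $\nabla f_1$.

A \emph{stage} has a target error $\Delta>0$ and an integer parameter $\tau\ge1$. It maintains a point $x$ and a log-concave distribution $\pi$ on the range of $P$. With $a=1/\tau$ and $\rho=\sqrt{\Delta\tau/L}$, one iteration is as follows.
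\begin{enumerate}
\item Let $z$ be the mean of $\pi$, and put $w=(1-a)x+az$.
\item Compute the proximal step
\[
v\in\arg\min_{v'}\Big\{\ip{\nabla f_1(w)}{v'}+q(v')+\tfrac{La}{2}\|Pv'-z\|^2\Big\},
\]
and put $x^+=(1-a)x+av$ and $g=Pv-z$.
\item If $F(x^+)\le F(x)-a\Delta/2$, \emph{accept}: replace $x$ by $x^+$.
\item Otherwise, if $g\ne0$, \emph{cut}: with $u=g/\|g\|$, multiply the density of $\pi$ at $\eta$ by
\begin{equation}\label{eq:cut}
\exp\{-(1-2\ip{u}{\eta-z}/\rho)_+\}
\end{equation}
and renormalize.
\end{enumerate}
Step 2 is equivalent to a convex quadratic program that is bounded below, so its minimum is attained. The factor \eqref{eq:cut} is log-concave, so $\pi$ stays log-concave. By the \emph{initial step} we mean Step 2 with $a=1$ and $x=z=w=0$.

\begin{algorithm}[ht]
\caption{Proximal-gradient method with a graph prior}\label{alg}
\textbf{Input}: the oracle, $\Omega$, $\theta$, $L$, and the accuracy $\epsilon$.

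\textbf{Iterate} over rounds $k=1,2,4,\dots$:
\begin{enumerate}
\item Run $k$ steps of FISTA \cite{fista} from $0$. If $h_k=0$, end the round.
\item Take $P$ and $\xi$ from Theorem~\ref{thm:prior}, with $P=0$ if $k>n$. Form \eqref{eq:split}, and let $x$ be the result of the initial step. If $P=0$, return $x$, which minimizes $F$.
\item For $\tau=2,4,\dots,k$, update $x$ by $63\tau$ iterations of a stage with $\Delta=\epsilon(k/\tau)^3$. Start each stage with $\pi$ equal to the law of $\rho\xi/4$.
\end{enumerate}
\textbf{Output} (at any time): the point with the smallest value of $F$ so far.
\end{algorithm}

The next two lemmas use only that $q$ is convex, that $f_1$ is convex and $L$-smooth, and that $f_1=f_1\circ P$.

\begin{lemma}\label{lem:step}
Step 2 satisfies
\[
F(x^+)-F^*\le(1-a)(F(x)-F^*)+La^2\big(\ip{g}{P\beta^*-z}-\tfrac12\|g\|^2\big).
\]
In particular, the initial step has error at most $L\|P\beta^*\|^2/2$.
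\end{lemma}

\begin{proof}
Let $m(\cdot)=f_1(w)+\ip{\nabla f_1(w)}{\cdot-w}+q(\cdot)$, a convex minorant of $F$. Since $P(x^+-w)=ag$, smoothness and convexity give
\[
F(x^+)\le(1-a)F(x)+a\,m(v)+La^2\|g\|^2/2 .
\]
Optimality of $v$ gives $-La\,g\in\partial m(v)$. Hence $m(v)\le F^*+La\ip{g}{P\beta^*-z-g}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:stage}
Suppose a stage starts with error at most $8\Delta$ and distribution $\pi_0$. Suppose some distribution $Q$ has mean $P\beta^*$, covariance at most $(\rho/4)^2I$, and $\KL(Q\|\pi_0)\le\kappa$. Then the error is at most $\Delta$ once more than $14\tau+12\kappa$ iterations have been made.
\end{lemma}

\subsection{Complexity}

\begin{theorem}\label{thm:main}
For every graph, every $\lambda\ge0$ and $\theta>0$, and every instance of \eqref{eq:obj} satisfying \eqref{eq:class}, Algorithm~\ref{alg} reaches error at most $\epsilon$ within
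\[
C\,\alpha^{2/3}\,T(\epsilon)
\]
oracle calls. More precisely, $Ck_0$ calls suffice for any integer $k_0\ge1$ with $\epsilon k_0^2\ge LR^2$ or $\epsilon k_0^3h_{k_0}^2\ge\alpha^2LM^2$. The algorithm does not need to know $R$ or $M$.
\end{theorem}

The proof, given in the Appendix, balances three costs. Learning the loss on $\ker P$ takes $O(k)$ calls. There are $O(L\rho^2/\epsilon)$ accepted steps in the last stage. Each rejected step separates $z$ from $P\beta^*$ by a margin $\rho$, and the prior allows only $O(\alpha M/(h_k\rho))$ such steps. With $\rho\asymp\alpha M/(kh_k)$, all three costs are $O(k)$.

For GFlasso, the theorem gives $O(1+(\alpha^2LM^2/(h_1^2\epsilon))^{1/3})$ calls, where $h_1\ge\lambda$ is the constant of the output graph. Unlike \eqref{eq:old}, this has no explicit dependence on the number of inputs or edges. When $h_k$ grows polynomially, the exponent of $1/\epsilon$ falls below $1/3$.

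The table compares orders of magnitude on the two examples of Section 3. We take $L=\theta=1$, $\epsilon\le1$, and a solution equal to $1$ on the left half of the graph and $-1$ on the right half.

\begin{center}
\begin{tabular}{l|c|c}
 & chain & two-way grid\\ \hline
smoothing \cite{chen} & $n/\epsilon$ & $n/\epsilon$\\
FISTA, sliding \cite{fista,sliding} & $(n/\epsilon)^{1/2}$ & $(n/\epsilon)^{1/2}$\\
rate of \cite{ouyang,mbgm,loginov} at radius $\|\beta^*\|_1$ & $(n^2/\epsilon)^{1/3}$ & $(n^2/\epsilon)^{1/3}$\\
Theorem~\ref{thm:main} & $(n/\epsilon)^{1/4}$ & $(n\log^2n/\epsilon)^{1/3}$
\end{tabular}
\end{center}

The proof treats the penalty in $F$ only as a known polyhedral convex function. This has two consequences. The theorem also holds for the \emph{constrained form}, in which $f$ is minimized subject to $\Omega(\beta)\le M$. Moreover, the prior may be built from any other penalty of the form \eqref{eq:pen}, with $M$, $h_k$ and $\alpha$ referring to that penalty. Choosing $\|\cdot\|_1$ recovers the rate of \cite{ouyang}.

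Besides two oracle calls, an iteration needs a quadratic program and the mean of a log-concave distribution. The proof only requires that every closed halfspace containing $z$ have mass at least $1/4$, so a sampled approximation of the mean suffices \cite{bv,lv}. The prior depends on the graph alone. Our construction of it uses the value of $h_k$ and an optimal flip of signs, and we do not claim that these can be computed efficiently.

\subsection{General Smooth Convex Losses}

Only the splitting \eqref{eq:split} uses the squared loss. For other losses, such as the logistic loss, we put a wide Gaussian prior on $\ker P$ instead.

\begin{theorem}\label{thm:general}
Let $f$ be any convex function such that \eqref{eq:class} holds with known $R$ and $M$. For each $k\le n$ with $h_k>0$, a deterministic algorithm reaches error at most $\epsilon$ within
\[
C\Big\{k\log^2\Big(2+\frac{LR^2}{\epsilon}\Big)+\Big(\frac{\alpha^2LM^2}{h_k^2\,\epsilon}\Big)^{1/3}\Big\}
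\]
oracle calls.
\end{theorem}

\section{Lower Bounds}

In this section the algorithm may also know $R$ and $M$, and may compute without limit between calls. The first bound holds for each fixed graph.

\begin{theorem}\label{thm:lower}
Fix $\Omega$ and $L,R,M,\epsilon,\theta>0$. Assume that (a) $\theta M\le\epsilon$, or (b) $G$ is planar. For every randomized algorithm making at most $cT(\epsilon)-2$ calls, there is a least-squares instance satisfying \eqref{eq:class} on which its error exceeds $\epsilon$ with probability at least $0.9$. For the constrained form, the same conclusion holds on every graph.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} thus place the complexity between $cT(\epsilon)-2$ and $C\alpha^{2/3}T(\epsilon)$. This holds on every graph for the constrained form and for the worst $\theta$, and on planar graphs for each $\theta$. On forests the two bounds agree up to constants, whatever the weights and $\lambda$. The hard instances use general designs, so we do not claim optimality within the subclass where all tasks share one design.

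For general losses, the logarithmic factor is really present.

\begin{theorem}\label{thm:log}
For each $d\ge1$ there are a connected planar graph with $n\asymp64^d$, $\lambda=0$, and values $L,R,M,\epsilon$ with the following property. For every $\theta>0$, a deterministic algorithm that reaches error $\epsilon$ for all convex $f$ satisfying \eqref{eq:class} needs at least $d4^d$ calls, and
\[
d4^d\ge c\,T(\epsilon)\log^{2/3}n .
\]
On the same class, Theorem~\ref{thm:general} gives $O(d4^d)$ calls.
\end{theorem}

Since Theorem~\ref{thm:general} uses the graph only through Theorem~\ref{thm:prior}, the order $\log K$ of the factor $\alpha$ in Theorem~\ref{thm:prior} is also best possible.

\section{Conclusions}

The number of gradients needed for the fused lasso is determined by the isoperimetric constants of its graph, within a constant on forests and within $O(\log^{2/3}K)$ in general. The smoothing bound \eqref{eq:old} treats the fusion penalty as a cost, but a method can also use it to locate the solution. We leave open whether the logarithm is needed for the squared loss, whether a shared design allows a further saving, and whether these rates can be reached with cheap iterations.

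\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:laminar}}

Since $\Omega$ is additive over components, we may assume that $G$ is connected.

\emph{Trees.} Flip coordinates so that all signs are positive, and choose a root. Let $p(v)$ be the parent of $v$ and $w_v$ the weight of the edge to it, with $w_v=0$ at the root. Working up from the leaves, define
\[
m_v=\lambda+\sum_{u\text{ attached child of }v}m_u+\sum_{u\text{ detached child of }v}w_u ,
\]
and call $v$ \emph{attached} if $m_v<2w_v$ and \emph{detached} otherwise. The root is detached. Let $S_v$ be the union of $\{v\}$ and the sets $S_u$ of its attached children. These sets form a laminar family, $\Omega(\one_{S_v})=m_v+w_v$, and
\[
\beta=\sum_{v\text{ attached}}(\beta_v-\beta_{p(v)})\one_{S_v}+\sum_{v\text{ detached}}\beta_v\one_{S_v}.
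\]
The first sum contributes at most $3\Omega(\beta)$ to $\sum|c_S|\Omega(\one_S)$. The second contributes at most $\frac32Z$, where $Z=\sum_{v\text{ detached}}m_v|\beta_v|$. With sums over the children $u$ of $v$,
\[
m_v|\beta_v|\le\lambda|\beta_v|+\sum_{u\text{ attached}}m_u|\beta_u|+\frac12\sum_{u\text{ detached}}m_u|\beta_u|+2\sum_uw_u|\beta_u-\beta_v| .
\]
Summing over $v$ and cancelling the attached terms gives $Z\le2\Omega(\beta)+Z/2$. The total is therefore at most $9\Omega(\beta)$.

\emph{General graphs.} Flip coordinates so that the total weight of negative edges is as small as possible. Obtain $\Omega'$ from $\Omega$ by replacing the term of each negative edge with $w_e(|\beta_u|+|\beta_v|)$. We claim that $\Omega\le\Omega'\le3\Omega$.

The first inequality is clear. For the second, both functions at $\beta$ equal the integral over $r>0$ of their values at the vector $(\mathrm{sign}(\beta_v)1\{|\beta_v|>r\})_v$. So it suffices to consider $s\in\{0,\pm1\}^n$. Let $\omega$ be the weight of the negative edges meeting the support of $s$, and consider flipping the coordinates where $s=-1$. Edges that miss the support keep their signs. An edge that meets the support and is negative after the flip contributes at least $w_e$ to $\Omega(s)$. Minimality gives $\omega\le\Omega(s)$, so $\Omega'(s)\le\Omega(s)+2\omega\le3\Omega(s)$.

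Now $\Omega'$ is the weighted total variation of an unsigned graph with one extra vertex $o$, where $\beta_o=0$. We use R\"acke's theorem \cite{racke} in the following form \cite[Sections 15.2--15.3]{ws}.

\begin{quote}
For a connected weighted graph on $N\ge2$ vertices, there is a random tree on the same vertices, not necessarily a subgraph, with this property. Give each tree edge a cost equal to the weight, in the graph, of the cut it defines. Then for every vertex set $A$, the expected cost of the tree edges leaving $A$ is at most $C\log N$ times the weight of the graph edges leaving $A$.
\end{quote}

Root this tree at $o$, and let $S_v$ consist of $v$ and its descendants. Then $\beta=\sum_{v\ne o}(\beta_v-\beta_{p(v)})\one_{S_v}$, and the edge above $v$ has cost $\Omega'(\one_{S_v})\ge\Omega(\one_{S_v})$. Integrating R\"acke's inequality over the level sets of $\beta$ proves the lemma.

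If $o$ is isolated, omit it and root the tree anywhere. The expansion then has one more term, a multiple of the all-ones vector, whose penalty is zero. \qed

\subsection{Proof of Lemma~\ref{lem:haar}}

Go through $\mathcal L$ in order of nondecreasing $\Omega(\one_S)$. \emph{Keep} $S$ if
\begin{equation}\label{eq:keep}
|S\triangle S'|>4\,\Omega(\one_S)^2/h_k^2
\end{equation}
for $S'=\emptyset$ and for every set $S'$ kept earlier. The kept sets form a forest under inclusion.

If $S$ is a leaf of this forest, then $\Omega(\one_S)<h_k\sqrt{|S|}$. If $S$ has exactly one child $S'$, apply \eqref{eq:keep} to whichever of the two came later. This gives
\[
\Omega(\one_{S\setminus S'})\le2\max\{\Omega(\one_S),\Omega(\one_{S'})\}<h_k\sqrt{|S\setminus S'|}.
\]
The leaves and these differences are pairwise disjoint. By the definition of $h_k$, there are at most $k-1$ of them. A forest has no more branching nodes than leaves, so at most $2k-2$ sets are kept.

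Order the vertices so that every member of $\mathcal L$ is an interval. The ends of the kept sets split the order into at most $4k$ blocks. Halve each block recursively, as evenly as possible, down to single vertices. To each interval that is split, associate the unit vector supported on it that is constant on each half and has sum zero. These vectors form an orthonormal system $\mathcal B$ of size at least $n-4k$. They are orthogonal to the indicators of the kept sets.

Let $A$ be any interval. If $b\in\mathcal B$ has support of length $p$, its entries are at most $\sqrt{2/p}$ in absolute value, so
\[
|\ip{b}{\one_A}|\le\min(p,|A|)\sqrt{2/p}.
\]
The product vanishes unless the support straddles an end of $A$. The supports straddling a given end are nested, and each is at most $2/3$ as long as the preceding one. Summing the two geometric series, over $p\le|A|$ and $p>|A|$, gives $\sum_b|\ip{b}{\one_A}|\le C\sqrt{|A|}$.

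For every $S\in\mathcal L$, inequality \eqref{eq:keep} fails for some $S'$ that is kept or empty (take $S'=S$ if $S$ is kept). Then $\one_S-\one_{S'}$ is a signed sum of the indicators of at most two intervals, each of length at most $4\Omega(\one_S)^2/h_k^2$. The lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:prior}}

Apply Lemma~\ref{lem:haar} to each outcome of the family in Lemma~\ref{lem:laminar}. List all the resulting vectors as $b_i$, and let $\nu_i>0$ be the probability of the outcome that produced $b_i$. Then
\begin{equation}\label{eq:N}
N(\beta):=\sum_i\nu_i|\ip{b_i}{\beta}|\le C\alpha\,\Omega(\beta)/h_k .
\end{equation}
Each system spans a subspace of codimension at most $4k$. Hence $H=\mathrm{span}\{b_i\}$ has codimension at most $4k$, and every orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:trace}
\sum_i\nu_i\|\Pi b_i\|^2\ge\mathrm{rank}\,\Pi-4k .
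\end{equation}
If $H=\{0\}$, take $P=0$. Otherwise we work in $H$.

\emph{Lewis's position.} Maximize $\log|\det A|-\sum_i\nu_i\|Ab_i\|$ over invertible operators $A$ on $H$. The sum is a norm of $A$, so a maximizer exists. By polar decomposition we may take $A\succ0$. Put $s_i=\|Ab_i\|$ and $u_i=Ab_i/s_i$. Stationarity under the perturbations $A\mapsto(I+B)A$ gives
\begin{equation}\label{eq:lewis}
\sum_i\nu_is_i\,u_iu_i^T=I,\qquad\text{equivalently}\qquad\sum_i\frac{\nu_i}{s_i}\,b_ib_i^T=A^{-2}.
\end{equation}

\emph{The projection.} Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $6$, and let $p$ be its rank. If $s_i>12$, then $\|\Pi Ab_i\|^2\ge s_i^2-36\ge\frac34s_i^2$. The first identity in \eqref{eq:lewis} therefore gives
\[
p=\sum_i\nu_i\|\Pi Ab_i\|^2/s_i\ge9\sum_{i:\,s_i>12}\nu_i .
\]
The second identity and \eqref{eq:trace} now give
\[
\frac p{36}\ge\mathrm{tr}(\Pi A^{-2})\ge\frac1{12}\sum_{i:\,s_i\le12}\nu_i\|\Pi b_i\|^2\ge\frac{p-4k-p/9}{12}.
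\]
Thus $p\le8k$. Let $P$ project $\R^n$ onto the span of the other eigenvectors of $A$. Then $\dim\ker P\le12k$ and $\|PA\|\le6$.

\emph{The distribution.} Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(x)=(1+x^2)^{-3/4}$. It is even and convex, it grows linearly, and $|\phi'|\le3$. Let $\zeta$ have density proportional to $e^{-\Psi}$ on $H$, where
\[
\Psi(z)=\sum_i\nu_is_i\,\phi(\ip{u_i}{z}).
\]
For a unit vector $e$, the Brascamp--Lieb inequality \cite{bl} states that $\mathrm{Var}\ip{e}{\zeta}\le\E\,e^T\nabla^2\Psi(\zeta)^{-1}e$. By \eqref{eq:lewis} and Cauchy--Schwarz, for all $x,z\in H$,
\[
\ip{e}{x}^2=\Big(\sum_i\nu_is_i\ip{u_i}{e}\ip{u_i}{x}\Big)^2\le\big(x^T\nabla^2\Psi(z)x\big)\sum_i\frac{\nu_is_i\ip{u_i}{e}^2}{\phi''(\ip{u_i}{z})} .
\]
So the last sum bounds $e^T\nabla^2\Psi(z)^{-1}e$. Let $\mu<\infty$ be the largest eigenvalue of $\mathrm{Cov}(\zeta)$. Since $\zeta$ is symmetric, Jensen's inequality gives
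\[
\mu\le\max_i\E(1+\ip{u_i}{\zeta}^2)^{3/4}\le(1+\mu)^{3/4},
\]
and hence $\mu<3$. Put $\xi=PA\zeta/11$. It is symmetric, it is log-concave as a linear image of $\zeta$, and its covariance is at most $\frac{108}{121}I$.

\emph{Shifts.} Let $\beta_H$ be the projection of $\beta$ onto $H$, and put $z=A^{-1}\beta_H$. Then $P\beta=PAz$ and $\sum_i\nu_is_i|\ip{u_i}{z}|=N(\beta)$. By \eqref{eq:lewis}, $\|z\|\le N(\beta)$, so $\|P\beta\|\le6N(\beta)$. Relative entropy does not increase under a map, so
\[
\KL(\xi+P\beta\,\|\,\xi)\le\KL(\zeta+11z\,\|\,\zeta)=\E[\Psi(\zeta+11z)-\Psi(\zeta)]\le33N(\beta).
\]
Now apply \eqref{eq:N}. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

The error never increases. Suppose it still exceeds $\Delta$ after some number of iterations. Each accepted step lowered it by at least $\Delta/(2\tau)$, so there were at most $14\tau$ of them.

At a rejected step, Lemma~\ref{lem:step} gives
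\[
La^2\big(\ip{g}{P\beta^*-z}-\tfrac12\|g\|^2\big)\ge F(x^+)-F(x)+a(F(x)-F^*)>a\Delta/2 .
\]
Since $\rho^2=\Delta/(La)$, we get $\ip{g}{P\beta^*-z}>(\|g\|^2+\rho^2)/2\ge\rho\|g\|$. So $g\ne0$, a cut is made, and $\ip{u}{P\beta^*-z}\ge\rho$.

Let $m$ be the number of cuts, and let $Z$ be the $\pi_0$-integral of the product of their factors \eqref{eq:cut}. By Gr\"unbaum's inequality, a closed halfspace containing the mean of a log-concave distribution has mass at least $1/e>1/4$ (see \cite{lv}). Each factor is at most $1$ everywhere, and at most $1/e$ where $\ip{u}{\eta-z}\le0$. Hence
\[
Z\le\big(1-\tfrac14(1-1/e)\big)^m\le e^{-m/6}.
\]
On the other hand, the negative logarithm of a factor at $\eta$ is at most
\[
\big(2|\ip{u}{\eta-P\beta^*}|/\rho-1\big)_+\le\ip{u}{\eta-P\beta^*}^2/\rho^2,
\]
whose $Q$-expectation is at most $1/16$. Changing measure to $Q$ and applying Jensen's inequality gives $\log Z\ge-\kappa-m/16$. Therefore $m\le12\kappa$. \qed

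\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}

\emph{Theorem~\ref{thm:main}.} Round $k$ uses $O(k)$ calls, and so do all rounds up to $k$ together. Let $k$ be the first power of two that is at least $\max(2,C_0^{2/3})\,k_0$. FISTA has error at most $2LR^2/(k+1)^2$ after $k$ steps \cite{fista}, which settles the case $\epsilon k_0^2\ge LR^2$.

In the other case $h_k>0$, and we may assume $P\ne0$. Put $D=\sqrt{\epsilon k^3/L}$. Since $h_k\ge h_{k_0}$, we have $D\ge C_0\alpha M/h_k$. By Theorem~\ref{thm:prior} and Lemma~\ref{lem:step}, the initial step has error at most $LD^2/2\le\epsilon k^3$, which is eight times the first target.

In the stage with parameter $\tau$, we have $\rho=D/\tau$. Let $Q$ be the law of $P\beta^*+\rho\xi/4$. Theorem~\ref{thm:prior}, applied to $4\beta^*/\rho$, gives $\KL(Q\|\pi_0)\le4D/\rho=4\tau$. By Lemma~\ref{lem:stage}, $63\tau$ iterations take the error from $8\Delta$ to $\Delta$. The targets fall by a factor of eight from stage to stage, and the last is $\epsilon$.

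Finally, $k_0=\lceil\alpha^{2/3}T(\epsilon)\rceil$ satisfies one of the two conditions, because $h_k$ is nondecreasing. \qed

\medskip
\emph{Theorem~\ref{thm:general}.} Write $P_k$ and $\xi$ for the objects in Theorem~\ref{thm:prior}, and put $D=C_0\alpha M/h_k$. Run stages with $P=I$, $f_1=f$ and $q=\theta\Omega$. The initial step has error at most $LR^2/2$. Use the targets $\Delta=8^j\epsilon$ for $j=j_0,\dots,0$, where $j_0\ge0$ is least with $8^{j_0+1}\epsilon\ge LR^2$.

In each stage take $\tau=\lceil(LD^2/\Delta)^{1/3}\rceil$, so that $D\le\tau\rho$, and put $\delta=\rho/4$. On the product of the range and the kernel of $P_k$, let
\begin{align*}
\pi_0&=\mathrm{law}(\delta\xi)\otimes\mathcal N\big(0,(R^2+\delta^2)I\big),\\
Q&=\mathrm{law}(P_k\beta^*+\delta\xi)\otimes\mathcal N\big((I-P_k)\beta^*,\delta^2I\big).
\end{align*}
Since $\delta^2\ge\epsilon/(16L)$, Theorem~\ref{thm:prior} and the formula for Gaussian relative entropy give
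\[
\KL(Q\|\pi_0)\le\kappa:=4\tau+6k\log(1+16LR^2/\epsilon)+\tfrac12 .
\]
Run the stage for $\lfloor14\tau+12\kappa\rfloor+1$ iterations and apply Lemma~\ref{lem:stage}. There are $j_0+1=O(\log(2+LR^2/\epsilon))$ stages, and their values of $\tau$ sum to at most $j_0+1+2(LD^2/\epsilon)^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We need a hard quadratic whose dimension is proportional to the number of calls. Using a Wishart matrix and its Schur complements for this purpose is due to Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}. We prove the version we need.

\begin{lemma}\label{lem:wishart}
Let $t\ge0$ be an integer, $d=400(t+2)$ and $r=C_1d\sqrt{\epsilon/L}$. There is a random quadratic $\psi$ on $\R^d$, with $\psi(0)=0$ and minimizer $x^*$, such that the output $\hat x$ of any algorithm making $t$ calls satisfies all of the following with probability at least $0.9$:
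\[
(60\epsilon/r^2)I\preceq\nabla^2\psi\preceq LI,\qquad\|x^*\|\le r,\qquad\psi(\hat x)-\psi(x^*)\ge3\epsilon .
\]
\end{lemma}

\begin{proof}
Let $W=\Gamma^T\Gamma$, where $\Gamma$ is a $d\times d$ standard Gaussian matrix, and call this law $\mathcal W_d$. Put $\psi_0(x)=\frac12x^TWx-x_1$. A call is simulated by one product with $W$. Fix the randomness of the algorithm, and count its output as query $t+1$. By Gram--Schmidt, we may assume that the $t+1$ queries are orthonormal and that the output lies in their span.

Minimizing $\psi_0$ over the span of the first $s$ queries leaves a quadratic
\[
\tfrac12x^TW_sx-\ip{p_s}{x}-Z_s/2
\]
on the orthogonal complement. Here $W_s$ is a Schur complement, while $p_s$ and $Z_s$ are determined by the answers. Initially $p_0=e_1$ and $Z_0=0$.

We claim that, given the answers, $W_s\sim\mathcal W_m$ with $m=d-s$. Suppose this holds for $s$, and take the next query as the first basis vector. Its answer is equivalent to the first column of $W_s$. By Bartlett's decomposition \cite{muirhead}, that column is $(\chi^2,\chi g)$, where $\chi^2\sim\chi^2_m$, $g\sim\mathcal N(0,I_{m-1})$ and $W_{s+1}\sim\mathcal W_{m-1}$ are independent. This proves the claim. Writing $p_s=(p',p'')$ in this basis, we also get
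\[
Z_{s+1}=Z_s+p'^2/\chi^2,\qquad p_{s+1}=p''-p'g/\chi .
\]
Since $\E\chi^{-2}=1/(m-2)$, we have $\E\|p_{s+1}\|^2\le\frac{m-1}{m-2}\E\|p_s\|^2$. Hence $\E\|p_s\|^2\le\frac{d-1}{d-s-1}$, and
\[
\E Z_{t+1}\le\sum_{s=0}^t\frac{d-1}{(d-s-1)(d-s-2)}=\frac{t+1}{d-t-2}<\frac1{399}.
\]
The output has value at least $-Z_{t+1}/2$. The minimum is $-(W^{-1})_{11}/2$, and $1/(W^{-1})_{11}\sim\chi_1^2$. Each of the events $Z_{t+1}>1/10$ and $(W^{-1})_{11}<1/5$ has probability below $0.03$. Outside them, the error is at least $1/20$.

By the standard bounds on the extreme singular values of $\Gamma$ \cite{rv}, there is a universal $b\ge1$ such that, with probability at least $0.96$,
\[
\|W\|\le bd,\qquad\|W^{-1}\|\le bd,\qquad(W^{-1})_{11}\le b .
\]
On this event $\|W^{-1}e_1\|^2\le b^2d$. Take $\psi(x)=60\epsilon\,\psi_0(b\sqrt d\,x/r)$ and $C_1=\sqrt{60b^3}$.
\end{proof}

Let the algorithm make $t$ calls, where $t+2\le cT$ and $T=T(\epsilon)$. Take $d$, $r$ and $\psi$ from the lemma. Both inequalities in \eqref{eq:T} fail at $k=T-1$. For small $c$ we therefore have $16d\le T-1\le n$, and
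\begin{equation}\label{eq:small}
r\le C_1\frac d{T-1}\,R,\qquad h_{16d}\sqrt d\,r\le C_1\Big(\frac d{T-1}\Big)^{3/2}M .
\end{equation}
By the choice of $c$, the right-hand sides are as small a multiple of $R$ and $M$ as we wish.

In each case below we build $f$ so that one call to $\psi$ simulates a call to $f$. Call $\psi$ \emph{good} if it has the first two properties in the lemma. For good $\psi$, our $f$ is a convex quadratic that is bounded below uniformly in $\psi$. After adding a fixed constant it is nonnegative, and hence of the form $\frac12\|y-X\beta\|^2$. We check that \eqref{eq:class} holds for good $\psi$, and that error $3\epsilon$ for $\psi$ forces error above $\epsilon$ for $F$. Averaging over $\psi$ then yields the required instance.

\emph{Case (a).} Let the columns of $U$ be $d$ disjointly supported unit vectors, each of penalty at most $h_d$. Put
\[
f(\beta)=\psi(U^T\beta)+\tfrac L2\|(I-UU^T)\beta\|^2 .
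\]
Its minimizer $\beta^\circ=Ux^*$ has $\|\beta^\circ\|\le r$ and $\Omega(\beta^\circ)\le h_d\sqrt d\,r\le M$. This already settles the constrained form. For the penalized form, strong convexity gives
\[
(30\epsilon/r^2)\|\beta^*-\beta^\circ\|^2\le f(\beta^*)-f(\beta^\circ)\le\theta\big(\Omega(\beta^\circ)-\Omega(\beta^*)\big)\le\epsilon .
\]
So $\Omega(\beta^*)\le M$ and $\|\beta^*\|\le2r\le R$. Finally, $F(\beta)-F^*\ge\psi(U^T\beta)-\psi(x^*)-\epsilon$ for every $\beta$.

\emph{Case (b).} Take $16d$ vectors with connected supports that attain $h_{16d}$. Contracting the supports gives a planar graph. By the four color theorem, $4d$ of the supports are pairwise nonadjacent. Normalize the corresponding vectors to unit vectors $s_1,\dots,s_{4d}$. The penalty is linear on the cone they generate.

Let $g$ be a subgradient of $\Omega$ at $\sum_is_i$. Then $\ip{g}{\cdot}\le\Omega$ everywhere, with equality on that cone. For $i\le2d$, choose a unit vector in $\mathrm{span}(s_{2i-1},s_{2i})$ orthogonal to $g$. Let these vectors be the columns of $U$.

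The dual form of Kashin's theorem \cite{kashin} provides a $d\times2d$ matrix $\Phi$ with orthonormal rows such that every $x\in\R^d$ equals $\Phi a$ for some $a$ with $\|a\|_\infty\le C\|x\|/\sqrt d$. Put $\delta=Cr/\sqrt d$, $\beta_0=\delta\sum_is_i$, and
\[
f(\beta)=\psi\big(\Phi U^T(\beta-\beta_0)\big)+\tfrac L2\|(I-UU^T)(\beta-\beta_0)\|^2-\theta\ip{g}{\beta}.
\]
This function is $L$-smooth, and it is bounded below because $U^Tg=0$. We have
\[
F(\beta)\ge\psi\big(\Phi U^T(\beta-\beta_0)\big),
\]
with equality at $\beta_0+Ua$ whenever $\|a\|_\infty\le\delta$. Choosing such an $a$ with $\Phi a=x^*$ gives a minimizer $\beta^*$, and $F^*=\psi(x^*)$. The coefficients of $\beta^*$ on the $s_i$ lie in $[0,2\delta]$. So $\|\beta^*\|\le4\delta\sqrt d\le R$ and $\Omega(\beta^*)\le8d\delta h_{16d}\le M$, by \eqref{eq:small}. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

We use a resisting oracle as in \cite{gn}, on a variant of the diamond graphs that are the usual obstruction to tree approximation \cite{gnrs}.

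\emph{The graph.} Start with an edge of weight $1$ between a source and a sink, all of level $0$. For $j=1,\dots,d$, replace each edge of level $j-1$ by four parallel paths of length two. The new edges and vertices have level $j$, and the new edges have weight $4^{-j}$. The \emph{piece} of an edge is the subgraph that finally replaces it. By induction, separating the ends of a level-$j$ edge within its piece cuts weight at least $4^{-j}$.

To each vertex of level $j$, other than the sink, attach $16^{d-j}-1$ pendant vertices by edges of weight $1$. A vertex and its pendants form its \emph{star}. The piece of a level-$j$ edge then has at most $\sum_{i\ge1}4\cdot8^{i-1}16^{d-j-i}=16^{d-j}/2$ interior vertices, pendants included. Take $4^d$ copies of this graph and identify their sinks. The result is planar, with $n\asymp64^d$. All signs are positive.

We claim that $h_2\ge4^{-d}/2$. One of any two disjoint sets avoids the sink, so consider a connected set $S$ that avoids it. Such a set lies in one copy, and $|S|\le\frac32 16^d$. If $S$ contains the source or splits a star, its boundary has weight at least $1$. Otherwise, let $v$ be a non-pendant vertex of $S$ of least level $j\ge1$. The two level-$j$ edges at $v$ have their other ends outside $S$. So $S$ lies in the star of $v$ and the interiors of their two pieces. Then $|S|\le2\cdot16^{d-j}$, and the boundary has weight at least $2\cdot4^{-j}$. The claim follows in both cases.

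\emph{Patterns.} A \emph{pattern} in copy $i$ is a $\{0,1\}$-vector built as follows. It is $1$ at the source of copy $i$, and $0$ at the sink and in all other copies. The level-$0$ edge is \emph{active}. The four middle vertices of an active edge are active, and each receives an arbitrary bit. Of the two next-level edges at such a vertex, the one whose ends differ is active. The piece of the other is filled with the common value of its ends. Patterns are constant on stars. A pattern has $4^j$ active vertices of level $j\ge1$, and it cuts exactly $4^d$ edges of weight $4^{-d}$. So its penalty is $1$.

Let $\mathcal P$ be the convex hull of all patterns. Let $\Lambda(x)$ be the sum over copies of the value of $x$ at the source minus its value at the sink. The cut bound above, integrated over level sets, gives $\Lambda\le\Omega$. On $\mathcal P$ we have $\Lambda=\Omega=1$ and $\|x\|\le2\cdot4^d$.

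Write $\bar x_v$ for the average of $x$ over the star of $v$, and $a_i(x)$ for this average at the source of copy $i$. For $v$ in copy $i$, put
\[
\varphi_{v,0}(x)=\bar x_v,\qquad\varphi_{v,1}(x)=a_i(x)-\bar x_v .
\]
On $\mathcal P$, these two functions are nonnegative with sum $a_i$, and $\sum_ia_i=1$. The function $\varphi_{v,b}$ vanishes on patterns in other copies, and on patterns in copy $i$ with value $b$ at $v$.

\emph{The adversary.} It works in phases $j=1,\dots,d$. At the start of phase $j$, exactly $4^{d-j+1}$ copies are \emph{live} and the rest are \emph{dead}. In each live copy the bits at levels below $j$ are fixed, which determines its $4^j$ active vertices of level $j$.

Given query $x_s$, let $y_s$ be its projection onto $\mathcal P$, and let $m_s$ be the number of live copies. Among the unfixed active level-$j$ vertices $v$ of live copies, and the bits $b$, choose a pair that maximizes $\varphi_{v,b}(y_s)$. Define
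\[
\varphi_s=\varphi_{v,b},\qquad\ell_s=4m_s\varphi_s+\sum_{i\text{ dead}}a_i .
\]
Then fix the bit of $v$ to $b$. A copy dies when all its level-$j$ bits are fixed. The phase ends when $4^{d-j}$ copies have died in it. At that point, keep $4^{d-j}$ of the live copies, declare the others dead, and fix the remaining level-$j$ bits arbitrarily.

Each phase lasts at least $4^{d-j}4^j=4^d$ queries, so $\ell_s$ is defined for all $s\le t:=d4^d$. These linear functions have four properties.

\begin{enumerate}
\item[(i)] They all vanish at some pattern. Take one that agrees with the fixed bits of a copy that is live at the end.
\item[(ii)] They are $21$-Lipschitz. In phase $j$, the gradient of $4m_s\varphi_s$ has norm at most $4\cdot4^{d-j+1}(4^{j-d}+4^{-d})\le20$. The gradient of the sum has norm at most $2^d4^{-d}\le1$.
\item[(iii)] $\ell_s(y_s)\ge1$. Each live copy $i$ has an unfixed vertex, so $a_i(y_s)\le2\varphi_s(y_s)$. Hence $\ell_s(y_s)\ge\sum_ia_i(y_s)=1$.
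\item[(iv)] $\ell_{s'}(y_s)\le\ell_s(y_s)$ for $s'>s$. Indeed, at $y_s$,
\[
\ell_{s'}-\ell_s\le4m_{s'}\varphi_{s'}+2(m_s-m_{s'})\varphi_s-4m_s\varphi_s .
\]
In the same phase, $\varphi_{s'}\le\varphi_s$ and $m_{s'}\le m_s$. In a later phase, $\varphi_{s'}\le2\varphi_s$ and $m_{s'}\le m_s/3$. Either way the right-hand side is at most zero.
\end{enumerate}

\emph{The loss.} Put $\delta=1/(4t)$ and $L=882/\delta$, and define
\[
g_s=\max_{r\le s}(\ell_r-r\delta),\qquad \tilde g_s(x)=\min_{y\in\mathcal P}\Big\{g_s(y)+\tfrac L2\|x-y\|^2\Big\}.
\]
The Moreau envelope $\tilde g_s$ is convex and $L$-smooth. Its gradient is $L(x-y)$, where $y$ is the inner minimizer. The adversary answers query $s$ according to $\tilde g_s-\theta\Lambda$. We check that these answers agree with $f=\tilde g_t-\theta\Lambda$.

At $x_s$, the inner minimizer $y$ for either $g_s$ or $g_t$ satisfies $L\|y-y_s\|^2\le21\|y-y_s\|$, by strong convexity and (ii). So both minimizers lie within $21/L$ of $y_s$. On that ball, (ii) and (iv) give $\ell_{s'}-\ell_s\le882/L=\delta$ for $s'>s$, and hence $g_t=g_s$. The two minimizers therefore coincide, and so do the values and gradients at $x_s$.

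By (ii) and (iii), for every $s\le t$,
\[
F(x_s)\ge\tilde g_t(x_s)\ge1-\delta/2-t\delta>1/2 .
\]
Also $F\ge\tilde g_t$ with equality on $\mathcal P$, and $\tilde g_t$ attains its minimum, $\min_{\mathcal P}g_t$, in $\mathcal P$. So $F$ has a minimizer in $\mathcal P$, and $F^*<0$ by (i). Thus \eqref{eq:class} holds with $M=1$ and $R=2\cdot4^d$. Counting the output as one more query, an algorithm with fewer than $t$ calls has error above $\epsilon=1/2$.

Finally, $LM^2/(h_2^2\epsilon)\le Ct\,16^d=Ct^3/d^2$. Hence $T(\epsilon)\le Ct/d^{2/3}$, and Theorem~\ref{thm:general} with $k=2$ gives $O(d^2+t)=O(t)$ calls. Since $d\asymp\log n$, the proof is complete. \qed

\end{document}
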